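\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\FT}{\mathsf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\en}[1]{\|#1\|_{\mathrm E}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
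\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\vol}{vol}

\title{The Optimization Error of Neural-Network-Based Engression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engression fits a conditional generator by minimizing the energy score over neural networks. Its known convergence rates presuppose a global minimizer, although the loss is nonconvex even in the output of the network. We prove that stochastic gradient descent approaches the global optimum at a polynomial rate, in every dimension, if the responses are first replaced by uniform noise and then phased in. For smooth conditional densities bounded away from zero on a cube, a ReLU network of polynomial width, trained with two noise draws per step, has excess risk $O(n^{-1/3})$ after one pass over $n$ observations. For multivariate responses, several passes give $O(\sqrt{\log n/n})$. Training on a smoothed bootstrap gives the minimax rate. The proof shows that the iterates follow the moving target, and it assumes nothing about the training trajectory.
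\end{abstract}

\section{Introduction}
Distributional regression aims to estimate the law of a response $Y\in\R^p$ given covariates $X\in\R^d$. For local averaging methods this problem is well understood. Under the energy score, local polynomials attain the minimax rate $n^{-2\alpha/(2\alpha+d)}$ when the conditional law is $\alpha$-smooth in the covariates \citep{kunkel}; see \citet{pic} for earlier work on scalar responses. Generative methods instead look for a map $f$ such that $f(x,\eps)$ has the desired law when $\eps$ is simple noise. Engression \citep{shen} trains a neural network $f$ on the energy score. Much of its appeal is computational, since it needs only gradient descent on a single loss and has no adversary.

The statistical theory of engression has developed quickly. \citet{chen} split its excess risk into approximation, stochastic and Monte Carlo errors. For compositional generators they obtain, up to logarithms, the rate $n^{-\alpha/(2\alpha+t)}$, with an effective smoothness $\alpha$ and an effective dimension $t$. \citet{huang} prove a corresponding rate on H\"older classes, and \citet{chai} obtain faster rates for scalar responses with a bounded conditional density. These results either assume that a global minimizer has been found, or carry the optimization error as a term that is not bounded. They therefore leave open whether gradient descent learns the conditional distribution.

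In regression, such a gap can be closed by taking the network wide, because the loss is convex in the network output \citep{jacot,du,lazy}. The energy loss is not convex in the output. It has non-optimal stationary points in function space, which no width removes. \citet{franceschi} describe the convergence of neural generators as an open problem. Guarantees for kernel discrepancies impose conditions along the trajectory, such as gradient dominance \citep{arbel,mroueh,kang}, and \citet{lei} treat a parametric family of one-layer generators. Even for freely moving particles, the rates of \citet{chizat} for kernels of energy type in dimension $p\ge2$ require a start close to the target.

This paper bounds the optimization error for all $d$ and $p$. We keep the energy loss and use stochastic gradient descent (SGD) with a constant step size. The one change is an annealing schedule: at step $t$ of $N$, the response is replaced by uniform noise with probability $1-t/N$. For smooth positive conditional densities, the last iterate is then within $O(N^{-1/3})$ of the \emph{global} minimum of the risk. From this we derive the three rates in the abstract. To our knowledge, these are the first polynomial-time guarantees for gradient training of a neural generator under the multivariate energy score over a nonparametric class.

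Several ingredients come from elsewhere. Annealing from noise to data is a known heuristic for adversarial networks \citep{mehrjou,sonderby}. We represent the motion of the target by the vector field of \citet{moser}. We control its effect by a commutator estimate of the kind used for mean-field limits \citep{serfaty,hess}. The linearization of wide networks is standard, and the link between our tangent kernel and a Sobolev space is from \citet{bach}. The new step is a tracking argument that bounds the excess risk and the norm of the generator together. It takes the place of convexity.

Section~\ref{sec:setting} fixes the model and the loss. Section~\ref{sec:net} describes the network and its training. Section~\ref{sec:rates} states the rates and the error decomposition behind them. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs and a consistency result for laws without a density.

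\textit{Notation}: We write $|\cdot|$ for the Euclidean norm, $\sgn(a)=a/|a|$ with $\sgn(0)=0$, $\jb\omega=(1+|\omega|^2)^{1/2}$ and $\|f\|_\infty=\sup|f|$. The Fourier transform is $\FT\sigma(\omega)=\int e^{-i\omega\cdot y}\,d\sigma(y)$. We use the usual H\"older spaces $C^\alpha$ and $L^2$-Sobolev spaces $H^\gamma$. Constants $c,C>0$ may change from line to line. They depend only on $d,p,K$, and on $\alpha$ or $\Lambda$ where these occur. Dependence on a radius $R$ is always displayed, as in $C_R$.

\section{Statistical setting}\label{sec:setting}
Let $\cX=[0,1]^d$, $\cY=[0,1]^p$, $D=d+p$ and $\cZ=[0,1]^D$. We observe $n\geq2$ independent pairs $(X_i,Y_i)$ with law $P$ on $\cX\times\cY$, and $\nu_x$ denotes the law of $Y$ given $X=x$. The noise $\eps$ is uniform on $[0,1]^p$. A \emph{generator} is a bounded measurable map $f:\cZ\to\R^p$, and $\mu_{f,x}$ is the law of $f(x,\eps)$. We write $f^*$ for any generator with $\mu_{f^*,x}=\nu_x$.

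The energy loss and its unbiased version based on $m\ge2$ noise draws are
\begin{align}
\cL(f;x,y)&=\E|f(x,\eps)-y|-\tfrac12\E|f(x,\eps)-f(x,\eps')|,\nonumber\\
\widehat\cL_m(f;x,y)&=\frac1m\sum_{j=1}^m|f(x,\eps_j)-y|-\frac1{2m(m-1)}\sum_{j\ne j'}|f(x,\eps_j)-f(x,\eps_{j'})|.\label{eq:loss}
\end{align}
The risk is $\cR(f)=\E\,\cL(f;X,Y)$. It differs from that of \citet{chen} by the factor $\sqrt p$. For a compactly supported signed measure $\sigma$ on $\R^p$ of total mass zero, put
\begin{equation}\label{eq:energy}
\en\sigma^2=-\frac12\iint|y-y'|\,d\sigma(y)\,d\sigma(y')=c_p\int\frac{|\FT\sigma(\omega)|^2}{|\omega|^{p+1}}\,d\omega .
\end{equation}
For the second equality see \citet{szekely}. The excess risk is
\begin{equation}\label{eq:excess}
\cR(f)-\cR(f^*)=\int\en{\mu_{f,x}-\nu_x}^2\,P_X(dx).
\end{equation}

The risk is nonconvex even when $\nu_x$ is uniform. In that case $\eps$ and $(1,\dots,1)-\eps$ are both optimal generators. Their average is a constant, which has positive excess risk and at which the expected gradient of \eqref{eq:loss} vanishes.

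Set $r=\max\{p+1,\lfloor(D+3)/2\rfloor\}$, where $\lfloor\cdot\rfloor$ is the integer part, and let $K\ge2$. The class $\cP(K)$ consists of the laws for which $X$ has a density at least $1/K$ on $\cX$ and $\nu_x$ has a density $\rho(x,\cdot)$ with
\begin{equation}\label{eq:class}
\rho\ge1/K\ \text{ on }\cX\times\cY,\qquad\|\rho\|_{C^r(\cX\times\cY)}\le K .
\end{equation}
These densities may be multimodal and far from uniform. Their Knothe--Rosenblatt generators are $C^r$, so $\cP(K)$ lies within the H\"older model of \citet{chen}.

\section{Neural network class and training}\label{sec:net}
We use a ReLU network with one hidden layer and a skip connection from the noise. With $z=(x,\eps)$ and $\bar z=(z,1)$, its $l$-th output is
\[
f_{\theta,l}(z)=\eps^{(l)}+\frac1{\sqrt{2W}}\sum_{k=1}^W\Big[\ReLU(\theta^+_{lk}\cdot\bar z)-\ReLU(\theta^-_{lk}\cdot\bar z)\Big],\qquad l=1,\dots,p,
\]
where $\eps^{(l)}$ is the $l$-th coordinate of $\eps$. All vectors $\theta^\pm_{lk}\in\R^{D+1}$ are trained. Initially $\theta^\pm_{lk}=w_k$, where $w_1,\dots,w_W$ are independent and uniform on $\mathbb S^{D-1}\times[-\sqrt D,\sqrt D]$. The initial generator is thus $f_0(x,\eps)=\eps$.

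\paragraph{Annealed SGD.} The inputs are a sampling law $Q$ on $\cX\times\cY$, a number of steps $N\ge2$, and any $m\ge2$. Set
\begin{equation}\label{eq:tuning}
T=N^{1/3},\qquad\eta=T^{-2},\qquad W\ge N^2 ,
\end{equation}
so that $T=N\eta$ is the total training time. Write $f_t=f_{\theta_t}$ and $s_t=t/N$. For $t=0,\dots,N-1$:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Draw $(x_t,y_t)$ from $Q$. With probability $1-s_t$, replace $y_t$ by a uniform point of $\cY$.
\item Draw fresh noise $\eps_{t,1},\dots,\eps_{t,m}$ and set $\theta_{t+1}=\theta_t-\eta\nabla_\theta\widehat\cL_m(f_{\theta_t};x_t,y_t)$.
\end{enumerate}
Gradients follow the chain rule with $\nabla|a|=\sgn(a)$ and $\ReLU'(a)=\one\{a>0\}$. The estimator $\widehat f$ is $f_N$ with each coordinate truncated to $[-1,2]$. The tuning \eqref{eq:tuning} does not involve $K$.

To describe the iterates in function space, put $z_{t,j}=(x_t,\eps_{t,j})$. The derivative of \eqref{eq:loss} with respect to the $j$-th output is
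\[
c_{t,j}=\frac{\sgn(f_t(z_{t,j})-y_t)}m-\sum_{j'\ne j}\frac{\sgn(f_t(z_{t,j})-f_t(z_{t,j'}))}{m(m-1)},\qquad\text{and}\qquad\sum_{j=1}^m|c_{t,j}|\le2 .
\]
Define the kernels
\[
\Theta_0(z,z')=\P(w_1\cdot\bar z>0,\ w_1\cdot\bar z'>0),\qquad\Theta(z,z')=(\bar z\cdot\bar z')\,\Theta_0(z,z').
\]
Let $\cH$ be the Hilbert space of maps $\cZ\to\R^p$ whose coordinates lie in the reproducing kernel Hilbert space of $\Theta$. Its norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Set
\[
\widehat G_t=\sum_{j=1}^m\Theta(\cdot,z_{t,j})\,c_{t,j},\qquad u_t=-\eta\sum_{i<t}\widehat G_i .
\]
Both belong to $\cH$, and $\|\widehat G_t\|\le C$ for every $m$.

\begin{proposition}\label{prop:net}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With $\gamma=(D+1)/2$, we have $\cH=H^\gamma(\cZ)^p$ with equivalent norms. Every $u\in\cH$ satisfies $\|u\|_\infty\le C\|u\|$ and $|u(z)-u(z')|\le C\|u\|\,|z-z'|^{1/2}$.
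\item There is $C_0=C_0(d,p)$ such that, with probability at least $1-1/N$ over the initialization and for all outcomes of the later draws,
\[
\max_{t<N}\|f_{t+1}-f_t+\eta\widehat G_t\|_\infty\le C_0T^{-4},\qquad\max_{t\le N}\|f_t-f_0-u_t\|_\infty\le C_0/T .
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:main-proofs}. In view of (ii), we work with the classes
\[
\cF_R=\big\{f:\ \|f-f_0-u\|_\infty\le C_0/T\text{ for some }u\in\cH\text{ with }\|u\|\le R\big\}.
\]
The algorithm does not enforce $f_t\in\cF_R$. A priori $\|u_t\|$ could be of order $T$.

\section{Convergence rates and error analysis}\label{sec:rates}
Our main result concerns training on the observations themselves. Expectations are over the data, the initialization and all draws made by the algorithm.

\begin{theorem}\label{thm:main}
Let $P\in\cP(K)$ and $m\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
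\item \emph{One pass.} Let $p\ge1$. Run annealed SGD for $N=n$ steps and use each observation once, so that $Q=P$. Then
\[
\E\big[\cR(\widehat f)-\cR(f^*)\big]\le Cn^{-1/3}.
\]
\item \emph{Several passes.} Let $p\ge2$. Run annealed SGD for $N=\lceil(n/\log n)^{3/2}\rceil$ steps, with $Q$ the empirical law of the sample. Then
\[
\E\big[\cR(\widehat f)-\cR(f^*)\big]\le C\sqrt{\frac{\log n}n}.
\]
\end{enumerate}
The constant $C$ depends only on $d$, $p$ and $K$.
\end{theorem}

The proof is given in Section~\ref{sec:main-proofs}. Part (i) says that $O(\delta^{-3})$ stochastic gradients bring the nonconvex risk within $\delta$ of its global minimum. Neither exponent depends on the dimensions, although the required smoothness $r$ does. The exponents of \citet{chen} and \citet{huang} are below $1/2$ for every smoothness and every compositional structure. On $\cP(K)$, part (ii) therefore gives a computable estimator a faster rate than those papers prove for the exact minimizer. \citet{chen} also caution that a small $m$ may make optimization more expensive. When the noise is refreshed at each step, $m=2$ suffices for all our bounds.

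The same algorithm becomes minimax optimal if it resamples from a smoothed version of the data. Let $\cP_\alpha(K)$ be the class of laws with a joint density $q\ge1/K$ on $\cX\times\cY$ and $\|q\|_{C^\alpha}\le K$. Take a boundary-corrected wavelet basis of regularity greater than $\alpha$ \citep{cdv}. Let $\Phi_k$ be its $2^{JD}$ tensor-product scaling functions at a level $J$ with $2^J\asymp n^{1/(2\alpha+d)}$, and put
\[
\widehat q=\sum_k\Big(\frac1n\sum_{i=1}^n\Phi_k(X_i,Y_i)\Big)\Phi_k .
\]
The \emph{smoothed bootstrap} law has density $\widehat q$ if $\widehat q\ge0$, and is uniform otherwise.

\begin{theorem}\label{thm:minimax}
Let $p\ge1$, $m\ge2$ and $\alpha>r+p/2$. Run annealed SGD for $N=n^3$ steps, with $Q$ the smoothed bootstrap law. Then
\[
\sup_{P\in\cP_\alpha(K)}\E\big[\cR(\widehat f)-\cR(f^*)\big]\le Cn^{-\frac{2\alpha}{2\alpha+d}} .
\]
For every estimator, the same supremum is at least $cn^{-2\alpha/(2\alpha+d)}$.
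\end{theorem}

This is the rate found by \citet{kunkel} on a related class, and the statistical accuracy here comes from $\widehat q$. The content of the theorem is that gradient training passes this accuracy on to the generator in polynomially many steps. For comparison, the exponents known for exact minimizers with an $\alpha$-smooth generator are $\alpha/(2\alpha+d+p)$ \citep{chen,huang} and, when $p=1$, $2\alpha/(2\alpha+d+1)$ \citep{chai}.

\subsection{Error decomposition}
Both theorems follow from one result on tracking the annealed target. Fix $\rho$ satisfying \eqref{eq:class} and a sampling law $Q$ with covariate marginal $Q_X$. For $s\in[0,1]$, let $\nu_{s,x}$ have density $\rho_s=1-s+s\rho(x,\cdot)$ on $\cY$. Given a generator $f$, put $\sigma_x=\mu_{f,x}-\nu_{s,x}$ and
\[
\cE_s(f)=\int\en{\sigma_x}^2\,Q_X(dx).
\]
Then $\cE_0(f_0)=0$, so training starts at a global minimizer. If $Q_X=P_X$, then $\cE_1$ is the excess risk. The linearization of $\cE_s$ at $f$ in a direction $h$ is
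\begin{equation}\label{eq:deriv}
\cE_s'(f)[h]=\int\E_\eps\big[g_x(f(x,\eps))\cdot h(x,\eps)\big]\,Q_X(dx),\qquad g_x(y)=-\int\sgn(y-y')\,d\sigma_x(y').
\end{equation}
Note that $|\cE_s'(f)[h]|\le2\|h\|_\infty$. One step of the algorithm changes both $f$ and $s$, and its effect splits into three terms.

\begin{lemma}\label{lem:step}
For all generators $f,h$ and $0\le s\le s+\delta\le1$,
\[
\cE_{s+\delta}(f+h)-\cE_s(f)\le\underbrace{\cE_s'(f)[h]}_{\text{descent}}+\underbrace{\delta\,\partial_s\cE_s(f)}_{\text{target drift}}+\underbrace{C(\|h\|_\infty+\delta)^2}_{\text{step error}} .
\]
\end{lemma}

\begin{proof}
Up to a term free of $f$, $\cE_s(f)$ is the mean of $\cL(f;x,y)$ under $Q_X(dx)\nu_{s,x}(dy)$. The second part of $\cL$ lies below its linearization, since $-|a+b|\le-|a|-\sgn(a)\cdot b$. For the first part we use
\[
|a+b|-|a|-\sgn(a)\cdot b\le\begin{cases}2|b|\,\one\{|a|\le|b|\},&p=1,\\ |b|^2/(2|a|),&p\ge2,\end{cases}
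\]
with $a=f(x,\eps)-y$ and $b=h(x,\eps)$. As $\rho_s\le K$, the right-hand side has $\nu_{s,x}$-integral at most $C|b|^2$. This proves the case $\delta=0$. Next, $\cE_s(f)$ is a quadratic polynomial in $s$ with bounded leading coefficient. Its derivative equals $\iint\E_\eps|f(x,\eps)-y|\,(\rho-1)\,dy\,Q_X(dx)$ plus a term free of $f$. Hence $|\partial_s\cE_s(f+h)-\partial_s\cE_s(f)|\le2\|h\|_\infty$, and the general case follows.
\end{proof}

The drift is the critical term, because the target moves a distance of order one in total. We compare it with a motion that is available to the generator. Call $f$ \emph{confined} if it takes values in $[-1,2]^p$.

\begin{proposition}\label{prop:transport}
There are vector fields $v_s:\R^D\to\R^p$ with $\|v_s\|_{C^r}\le C$ such that, with $(V_sf)(x,\eps)=v_s(x,f(x,\eps))$, every confined generator satisfies
\[
\partial_s\cE_s(f)+\cE_s'(f)[V_sf]\le C\,\cE_s(f),\qquad0\le s\le1.
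\]
\end{proposition}

Thus moving $f$ in the direction $V_sf$ would cancel the drift up to a multiple of the current error. No regularity of $\mu_{f,x}$ is needed. The algorithm does not know $v_s$, but the inequality shows that a large drift forces a large gradient, provided $V_sf$ has moderate norm in $\cH$. That norm grows only linearly with the norm of $f$.

\begin{lemma}\label{lem:comp}
If $u\in\cH$ and $\|u\|_\infty\le2\sqrt p+1$, then $\|V_s(f_0+u)\|\le C(1+\|u\|)$ for all $s\in[0,1]$.
\end{lemma}

Linear growth is essential, since a higher power of $\|u\|$ would let our bound blow up before $s=1$. The lemma requires control of the sup norm, which a small value of $\cE_s$ supplies.

\begin{lemma}\label{lem:confine}
For every $R$ there is an integer $\ell=\ell(R,d,p)$ with the following property. If $C_0/T\le1/8$ and $f\in\cF_R$ is not confined, then some cube $I\subset\cX$ of side $1/\ell$ satisfies $\cE_s(f)\ge c\,\ell^{-2p}Q_X(I)$ for all $s\in[0,1]$.
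\end{lemma}

It remains to allow for sampling laws under which the response does not have density $\rho$, such as the empirical law. The resulting bias of the gradient is measured by
\[
F_{f,h}(x,y)=\E_\eps\Big[\Big(\sgn(f(x,\eps)-y)-\int_\cY\sgn(f(x,\eps)-y')\rho(x,y')\,dy'\Big)\cdot h(x,\eps)\Big].
\]

\begin{theorem}\label{thm:track}
For every $\Lambda\ge0$ there are $R$, $C$ and $N_0$, depending only on $d,p,K,\Lambda$, such that the following holds. Let $\rho$ satisfy \eqref{eq:class}, let $N\ge N_0$, and suppose that
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item $Q_X(I)\ge\vol(I)/K-\Lambda/T$ for every axis-parallel cube $I\subset\cX$;
\item $|\int F_{f,h}\,dQ|\le\Lambda/T$ for all $f\in\cF_R$ and all $h\in\cH$ with $\|h\|\le1$.
\end{enumerate}
Then, with probability at least $1-3/N$, all iterates are confined and belong to $\cF_R$, and
\[
\max_{t\le N}\cE_{s_t}(f_t)\le CN^{-1/3}.
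\]
\end{theorem}

If $Q\in\cP(K)$ and $\rho$ is its conditional density, then (a) and (b) hold with $\Lambda=0$. For the empirical law we verify them by a bracketing argument.

\section{Conclusion}\label{sec:concl}
With a linear annealing schedule, SGD on the energy loss learns smooth positive conditional densities in polynomially many steps, for responses of any dimension. The rates apply to the network that the algorithm returns, and with a smoothed bootstrap they are minimax optimal.

The results have limits. They say nothing about SGD without annealing. The polynomial rates need \eqref{eq:class}, and without it we prove only consistency (Section~\ref{sec:general}). The constants come from Gronwall's inequality and are not polynomial in $K$ or the dimensions. We do not claim that the exponents in Theorem~\ref{thm:main} are sharp. Finally, the network has one hidden layer and stays close to its linearization, so it does not adapt to compositional structure. The architecture enters the analysis only through Proposition~\ref{prop:net}, and an analogue of that proposition would extend the theorems to deeper networks.

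\section{Proofs and additional results}\label{sec:proofs}
\subsection{Auxiliary results}
Higher-order reflection across the faces of $[0,1]^D$, followed by a smooth cutoff, gives a linear extension operator $\Ext$. Its values are supported in $[-1,2]^D$, and it is bounded in the sup norm, in $C^r$ and in $H^\gamma$. We also use Moser's composition inequality; see Lemma~A.9 of \citet{tao}.

\begin{lemma}\label{lem:moser}
Let $\Psi:\R^D\to\R^p$ satisfy $\Psi(0)=0$ and $\|\Psi\|_{C^{\lfloor\gamma\rfloor+1}}\le B$. If $U\in H^\gamma(\R^D)^D$ and $\|U\|_\infty\le B$, then $\|\Psi\circ U\|_{H^\gamma}\le C(B,D)\|U\|_{H^\gamma}$.
\end{lemma}

The next lemma bounds the rate at which a smooth flow changes the energy distance. Sharper estimates of this type are known \citep{serfaty,hess}; we include a short proof of the form we need.

\begin{lemma}\label{lem:comm}
Let $v\in C^{p+1}(\R^p;\R^p)$ and let $\sigma$ be a signed measure of mass zero, both supported in $[-1,2]^p$. Then
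\[
\Gamma(v,\sigma):=\iint\sgn(y-y')\cdot\big(v(y)-v(y')\big)\,d\sigma(y)\,d\sigma(y')
\]
satisfies $|\Gamma(v,\sigma)|\le C\|v\|_{C^{p+1}}\en\sigma^2$.
\end{lemma}

\begin{proof}
The integrand is continuous, and by \eqref{eq:energy} mollification does not increase $\en\sigma$. We may therefore assume that $\sigma$ is a smooth function supported in $[-2,3]^p$. Let $\kappa(y)=\chi(y)|y|$, where $\chi\in C_c^\infty$ equals one on $[-6,6]^p$, and put $a=\FT(\nabla\kappa)$. Replacing $\sgn$ by $\nabla\kappa$ and applying Plancherel's identity gives
\begin{equation}\label{eq:planch}
\Gamma(v,\sigma)=(2\pi)^{-2p}\iint\FT v(\omega-\omega')\cdot\big(a(\omega')-a(\omega)\big)\,\FT\sigma(\omega')\,\overline{\FT\sigma(\omega)}\,d\omega\,d\omega'.
\end{equation}

Consider a compactly supported function that is smooth away from the origin and positively homogeneous of degree $j\ge0$ near it. It can be written as $\psi_0(y)+\sum_{i\ge0}2^{-ij}\psi(2^iy)$ with $\psi_0,\psi\in C_c^\infty$, so its Fourier transform is $O(\jb\omega^{-p-j})$. Applied to $\nabla\kappa$ and to $y_l\nabla\kappa$, this yields
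\[
|a(\omega)|\le C\jb\omega^{-p},\qquad|\nabla a(\omega)|\le C\jb\omega^{-p-1}.
\]
Put $\beta=(p+1)/2$, so that $1\le\beta\le p$. We claim that
\begin{equation}\label{eq:symbol}
|a(\omega)-a(\omega')|\le C\jb{\omega-\omega'}^\beta\jb\omega^{-\beta}\jb{\omega'}^{-\beta}.
\end{equation}
By symmetry let $|\omega'|\le|\omega|$. If $|\omega-\omega'|\le\jb{\omega'}/2$, then $\jb\cdot$ is comparable to $\jb{\omega'}$ on the segment between the two points, and the mean value theorem gives \eqref{eq:symbol}. Otherwise $\jb\omega\le3|\omega-\omega'|$, and \eqref{eq:symbol} follows from $|a(\omega)|+|a(\omega')|\le C\jb{\omega'}^{-\beta}$.

Inserting \eqref{eq:symbol} into \eqref{eq:planch} and using Young's inequality,
\[
|\Gamma(v,\sigma)|\le C\int|\FT v(\omega)|\jb\omega^\beta\,d\omega\ \int|\FT\sigma(\omega)|^2\jb\omega^{-p-1}\,d\omega .
\]
The first integral is at most $C\|v\|_{H^{p+1}}\le C\|v\|_{C^{p+1}}$ by Cauchy--Schwarz, since $\jb\cdot^{-\beta}\in L^2(\R^p)$. The second is at most $C\en\sigma^2$ by \eqref{eq:energy}.
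\end{proof}

Finally, we record a way to compare conditional laws. Define $\phi:\cY\to L^2(\R^p)$ by $\phi(y)(\omega)=\sqrt{c_p}\,(e^{-i\omega\cdot y}-1)|\omega|^{-(p+1)/2}$. By \eqref{eq:energy}, $\en\sigma=\|\int\phi\,d\sigma\|_{L^2}$ and $\|\phi(y)-\phi(y')\|_{L^2}^2=|y-y'|$. In particular $\phi$ is bounded. For a law on $\cX\times\cY$ with covariate density $\pi$ and conditional laws $\nu_x$, put $M(x)=\pi(x)\int\phi\,d\nu_x$. For a second such law, marked by tildes, we have $\pi\int\phi\,d(\tilde\nu_x-\nu_x)=\tilde M-M+(\pi-\tilde\pi)\int\phi\,d\tilde\nu_x$. Hence
\begin{equation}\label{eq:compare}
\pi(x)\en{\tilde\nu_x-\nu_x}\le\|\tilde M(x)-M(x)\|_{L^2}+C|\tilde\pi(x)-\pi(x)| .
\end{equation}

\subsection{Proofs in Sections~\ref{sec:net} and~\ref{sec:rates}}\label{sec:main-proofs}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
(i) Since $|z|\le\sqrt D$, integrating over the bias and then the direction gives $\Theta_0(z,z')=\frac12-c|z-z'|$ for some $c=c(D)>0$. Thus $\Theta$ is bounded and Lipschitz, and the reproducing property gives the two pointwise bounds.

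The identification of the space is due to \citet{bach} for $\Theta_0$; here is a direct argument. For a signed measure $\sigma$ on $\cZ$, let
\[
|\sigma|_0^2=\iint\Theta_0\,d\sigma\,d\sigma=\E\big[\sigma(\{z:w_1\cdot\bar z>0\})^2\big],\qquad|\sigma|_1^2=\int|\FT\sigma|^2\jb\omega^{-D-1}\,d\omega .
\]
Let $\chi\in C_c^\infty(\R^D)$ equal one on $\cZ$. If $\sigma$ has mass zero, testing it against $\chi(z)(e^{-i\omega\cdot z}-1)$ shows that $|\FT\sigma(\omega)|\le C|\omega||\sigma|_1$ for $|\omega|\le1$. By \eqref{eq:energy} in dimension $D$, we then have $|\sigma|_0\asymp|\sigma|_1$. For general $\sigma$, testing against $\chi$ gives $|\sigma(\cZ)|\le C|\sigma|_1$. Jensen's inequality gives $|\sigma(\cZ)|\le2|\sigma|_0$, because $\P(w_1\cdot\bar z>0)=1/2$. Subtracting $\sigma(\cZ)\delta_0$ therefore extends the equivalence to all $\sigma$.

Multiplication by $z_i\chi$ is bounded for $|\cdot|_1$, so $\iint\Theta\,d\sigma\,d\sigma=|\sigma|_0^2+\sum_i|z_i\sigma|_0^2\asymp|\sigma|_1^2$. Now $|\sigma|_1^2$ is, up to a constant factor, the quadratic form of the reproducing kernel of $H^\gamma(\cZ)$. Kernels with equivalent quadratic forms define the same space, with equivalent norms.

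(ii) Each vector $\theta^\pm_{lk}$ moves by at most $C\eta/\sqrt W$ in a step, and hence by at most $CT/\sqrt W\le CT^{-2}$ in total. Along the polygonal path through $\theta_0,\dots,\theta_N$, we thus have $\one\{\theta^\pm_{lk}\cdot\bar z>0\}=\one\{w_k\cdot\bar z>0\}$ unless $w_k$ lies in the slab $S_z=\{w:|w\cdot\bar z|\le CT^{-2}\}$. The bias is uniform, so $\P(w_1\in S_z)\le CT^{-2}$.

Slabs and intersections of two half-spaces form classes of finite VC dimension. With probability at least $1-1/N$, the empirical frequencies of all these sets among $w_1,\dots,w_W$ are within $C\sqrt{\log N/W}\le CT^{-2}$ of their probabilities. Put $\theta(\lambda)=\theta_t+\lambda(\theta_{t+1}-\theta_t)$. The $l$-th coordinate of $f_{t+1}(z)-f_t(z)$ equals
\[
-\eta\sum_{j=1}^mc_{t,j}^{(l)}\,(\bar z\cdot\bar z_{t,j})\int_0^1\frac1{2W}\sum_{k,\pm}\one\{\theta^\pm_{lk}(\lambda)\cdot\bar z>0\}\,\one\{\theta^\pm_{lk}(0)\cdot\bar z_{t,j}>0\}\,d\lambda .
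\]
On the above event, the integrand is within $CT^{-2}$ of $\Theta_0(z,z_{t,j})$. This gives the first bound, and summing over at most $T^3$ steps gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Let $\rho^{(l)}(x,y_1,\dots,y_l)$ be the conditional density of the first $l$ coordinates, so that $\rho^{(0)}=1$ and $\rho^{(p)}=\rho$. Define a field $\zeta$ on $\cX\times\cY$ by
\[
\zeta_l(x,y)=\int_0^{y_l}\big[\rho^{(l-1)}(x,y_1,\dots,y_{l-1})-\rho^{(l)}(x,y_1,\dots,y_{l-1},a)\big]\,da .
\]
Then $\operatorname{div}_y\zeta=1-\rho$, and $\zeta_l$ vanishes when $y_l\in\{0,1\}$. Put $v_s=\Ext(\zeta/\rho_s)$. Since $\rho_s\ge1/K$, we have $\|v_s\|_{C^r}\le C$. Integration by parts gives, for each $x$ and each Lipschitz function $\varphi$,
\begin{equation}\label{eq:cont}
\int_\cY\varphi\,(\rho-1)\,dy=\int\nabla\varphi\cdot v_s(x,\cdot)\,d\nu_{s,x}.
\end{equation}

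Fix $x$ and write $v=v_s(x,\cdot)$. The function $\varphi(y)=-\int|y-y'|\,d\sigma_x(y')$ is Lipschitz, with weak gradient $g_x$. By \eqref{eq:energy} and \eqref{eq:cont},
\[
\partial_s\en{\sigma_x}^2=-\int_\cY\varphi\,(\rho-1)\,dy=-\int g_x\cdot v\,d\nu_{s,x}.
\]
For $h=V_sf$, the integrand in \eqref{eq:deriv} is $\int g_x\cdot v\,d\mu_{f,x}$. The sum of these two quantities is
\[
\int g_x\cdot v\,d\sigma_x=-\tfrac12\,\Gamma(v,\sigma_x),
\]
because $\sgn$ is odd. As $f$ is confined and $r\ge p+1$, Lemma~\ref{lem:comm} bounds this by $C\en{\sigma_x}^2$. Integrating over $Q_X$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $U$ be the extension by $\Ext$ of the map $(x,\eps)\mapsto(x,\eps+u(x,\eps))$. Then $\|U\|_\infty\le C$, and $\|U\|_{H^\gamma}\le C(1+\|u\|)$ by Proposition~\ref{prop:net}(i). On $\cZ$ we have $V_s(f_0+u)=v_s(0)+\Psi\circ U$, where $\Psi=v_s-v_s(0)$. Since $r\ge\lfloor\gamma\rfloor+1$, Lemma~\ref{lem:moser} gives the result.
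\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Choose $z_0$ with $f(z_0)\notin[-1,2]^p$, so that $f(z_0)$ is at distance more than one from $\cY$. By Proposition~\ref{prop:net}(i),
\[
|f(z)-f(z_0)|\le|z-z_0|+CR|z-z_0|^{1/2}+\tfrac14 .
\]
For $\ell$ large in terms of $R,d,p$, this is at most $1/2$ on a cube $I\times I'\subset\cZ$ of side $1/\ell$ containing $z_0$. Fix a smooth $\psi\ge0$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Its translate $\psi(\cdot-f(z_0))$ vanishes on $\cY$. For $x\in I$, Fourier inversion, Cauchy--Schwarz and \eqref{eq:energy} give
\[
\ell^{-p}\le\int\psi(y-f(z_0))\,d\sigma_x(y)\le C\Big(\int|\FT\psi|^2|\omega|^{p+1}d\omega\Big)^{1/2}\en{\sigma_x}.
\]
Square and integrate over $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
The radius $R$ is chosen at the end, and no constant $C$ below depends on it. Put $E_t=\cE_{s_t}(f_t)$. Let $G_t\in\cH$ represent the bounded functional $h\mapsto\cE'_{s_t}(f_t)[h]$. With $\E_t$ the expectation given the initialization and the steps before $t$, write
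\[
\widehat G_t=G_t+b_t+\xi_t,\qquad b_t=\E_t\widehat G_t-G_t,\qquad A_t=\eta\sum_{i<t}\|G_i\|^2 .
\]
The $\xi_t$ are martingale differences with $\|\xi_t\|\le C_\xi$ for a constant $C_\xi=C_\xi(d,p)$. By the reproducing property, $\langle\widehat G_t,h\rangle=\sum_jc_{t,j}\cdot h(z_{t,j})$. Averaging over the noise turns this into
\[
\E_{\eps,\eps'}\Big[\big(\sgn(f_t(x_t,\eps)-y_t)-\sgn(f_t(x_t,\eps)-f_t(x_t,\eps'))\big)\cdot h(x_t,\eps)\Big].
\]
Averaging over $(x_t,y_t)$ and comparing with \eqref{eq:deriv}, we find $\langle b_t,h\rangle=s_t\int F_{f_t,h}\,dQ$. Hence (b) gives
\begin{equation}\label{eq:bias}
\|b_t\|\le\Lambda/T\quad\text{whenever }f_t\in\cF_R .
\end{equation}

\paragraph{Martingale bounds.} By Hoeffding's lemma, for every $\lambda>0$ the process
\[
\exp\Big(-\lambda\sum_{i<t}\langle G_i,\xi_i\rangle-\frac{\lambda^2C_\xi^2}2\sum_{i<t}\|G_i\|^2\Big)
\]
is a supermartingale. Take $\lambda=1/(2C_\xi^2)$ and apply the maximal inequality. Since $\eta\log N\le C/T$, with probability at least $1-1/N$,
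\begin{equation}\label{eq:mart1}
-\eta\sum_{i<t}\langle G_i,\xi_i\rangle\le\frac{A_t}4+\frac CT\qquad\text{for all }t\le N .
\end{equation}
Also $\eta^2N=1/T$. By the Azuma inequality in Hilbert space \citep[Theorem~3.5]{pinelis}, the bound
\begin{equation}\label{eq:mart2}
\max_{t\le N}\Big\|\eta\sum_{i<t}\xi_i\Big\|\le1
\end{equation}
fails with probability at most $2e^{-cT}$, which is below $1/N$ for large $N$. From now on we assume \eqref{eq:mart1}, \eqref{eq:mart2} and the conclusion of Proposition~\ref{prop:net}(ii). We also take $N$ large enough that $C_0/T\le1/8$.

\paragraph{One step.} Call $t$ \emph{good} if $\|u_t\|\le R$ and $f_t$ is confined. Let $t<N$ be good. Then $f_t\in\cF_R$ and $\|u_t\|_\infty\le2\sqrt p+1$. Apply Lemma~\ref{lem:step} with $\delta=T^{-3}$ and $h=f_{t+1}-f_t$. As $h$ is within $C_0T^{-4}$ of $-\eta\widehat G_t$, we have $\|h\|_\infty\le CT^{-2}$ and
\[
E_{t+1}\le E_t-\eta\langle G_t,\widehat G_t\rangle+\frac1N\partial_s\cE_{s_t}(f_t)+\frac C{T^4}.
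\]
The field $v_{s_t}$ is Lipschitz, so $\|V_{s_t}f_t-V_{s_t}(f_0+u_t)\|_\infty\le C/T$. Proposition~\ref{prop:transport} and Lemma~\ref{lem:comp} now give
\[
\partial_s\cE_{s_t}(f_t)\le CE_t-\big\langle G_t,V_{s_t}(f_0+u_t)\big\rangle+\frac CT\le CE_t+C\|G_t\|(1+\|u_t\|)+\frac CT .
\]
We combine the last two displays with \eqref{eq:bias}, using $1/N=\eta/T$ and $T^{-4}=\eta/T^2=1/(NT)$:
\begin{align}
E_{t+1}-E_t&\le-\eta\|G_t\|^2-\eta\langle G_t,\xi_t\rangle+\eta\|G_t\|\frac{C(1+\|u_t\|)}T+\frac CNE_t+\frac C{NT}\nonumber\\
&\le-\frac34\eta\|G_t\|^2-\eta\langle G_t,\xi_t\rangle+\frac CN\Big(E_t+\frac{1+\|u_t\|^2}T\Big).\label{eq:rec}
\end{align}

\paragraph{Induction.} Time $0$ is good and $E_0=0$. Suppose that all times before $t\le N$ are good. For $k\le t$, the Cauchy--Schwarz inequality, \eqref{eq:bias} and \eqref{eq:mart2} yield
\begin{equation}\label{eq:norm}
\|u_k\|\le\eta\sum_{i<k}\|G_i\|+\Lambda+1\le\sqrt{TA_k}+\Lambda+1 .
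\end{equation}
Thus the term $\|u_k\|^2/T$ in \eqref{eq:rec} is controlled by the accumulated descent $A_k$. Put $Z_k=E_k+A_k/2$. Summing \eqref{eq:rec} and using \eqref{eq:mart1} and \eqref{eq:norm}, we obtain
\[
Z_k\le\frac CT+\frac CN\sum_{i<k}Z_i\qquad\text{for all }k\le t .
\]
The discrete Gronwall inequality gives $Z_t\le C_1/T$, where $C_1=Ce^C$ does not depend on $R$. We now choose
\[
R=\sqrt{2C_1}+\Lambda+1 .
\]
By \eqref{eq:norm}, $\|u_t\|\le R$ and so $f_t\in\cF_R$. If $f_t$ were not confined, Lemma~\ref{lem:confine} and (a) would imply
\[
\frac{C_1}T\ge E_t\ge c\,\ell^{-2p}\Big(\frac{\ell^{-d}}K-\frac\Lambda T\Big).
\]
This is false for $N\ge N_0(d,p,K,\Lambda)$. Hence $t$ is good. By induction, all $t\le N$ are good and satisfy $E_t\le C_1/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Truncation does not alter a confined generator, and the excess risk of $\widehat f$ is always at most $3\sqrt p$. It therefore suffices to prove the bounds for $f_N$, for large $n$, outside an event of probability $C/n$. Part (i) follows from Theorem~\ref{thm:track} with $Q=P$ and $\Lambda=0$.

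For (ii), let $P_n$ be the empirical law, and note that $1/T\asymp\sqrt{\log n/n}$. Cubes form a VC class, so (a) holds for $Q=P_n$ with a constant $\Lambda$ and probability at least $1-1/n$. We must check (b) with a constant that does not depend on $R$.

For $0<\tau\le1$, define
\[
B_f^\tau(x,y)=\E_\eps\min\{1,\ \tau/|f(x,\eps)-y|\}.
\]
Since $p\ge2$ and $\rho\le K$, for every $x$ and $f$,
\begin{equation}\label{eq:B}
\int B_f^\tau\rho\,dy\le C\tau,\qquad\int(B_f^\tau)^2\rho\,dy\le C\tau^2\log(e/\tau).
\end{equation}
Put $\tau_0=C_0/T$ and $L_f(x)=\en{\mu_{f,x}-\nu_x}^2$. Fix any $R$, and consider the three classes of functions
\[
F_{f,h},\qquad B_f^{\tau_0},\qquad L_f,\qquad\text{where }f=f_0+u,\ \|u\|\le R,\ \|h\|\le1 .
\]
Both $\psi(a)=\sgn(a)$ and $\psi(a)=\min\{1,\tau_0/|a|\}$ satisfy
\begin{equation}\label{eq:psi}
|\psi(a)-\psi(a')|\le2\min\{1,|a-a'|/|a|\}.
\end{equation}
Moreover $|L_f-L_{f'}|\le2\|f-f'\|_\infty$, by the triangle inequality in the definition of $\cL$. So if $(f,h)$ is within $\tau$ of $(f',h')$ in the sup norm, each of the three functions differs from its counterpart at $(f',h')$ by at most $C(\tau+B_{f'}^\tau)$.

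The unit ball of $H^\gamma(\cZ)$ has sup-norm entropy at most $C\tau^{-D/\gamma}$ \citep{birman}. By \eqref{eq:B}, each class is therefore covered by $\exp(C_R\tau^{-D/\gamma})$ brackets of $L^2(P)$-size $C\tau\sqrt{\log(e/\tau)}$. As $D/\gamma=2D/(D+1)<2$, the bracketing entropy integrals are finite. The expected supremum of $|P_n-P|$ over each class is thus at most $C_R/\sqrt n$ \citep[Corollary~19.35]{vdv}.

The first two classes are uniformly bounded by a constant free of $R$. By the bounded differences inequality, for $n\ge n_0(R)$ and with probability at least $1-3/n$,
\[
\sup|P_nF_{f,h}|\le\frac CT,\qquad\sup P_nB_f^{\tau_0}\le\frac CT,\qquad\sup|(P_n-P)L_f|\le\frac{C_R}T .
\]
Here we used $PF_{f,h}=0$, the first bound in \eqref{eq:B}, and $C_R/\sqrt n\le1/T$ for large $n$. Every $f'\in\cF_R$ is within $\tau_0$ of some $f=f_0+u$ as above. By \eqref{eq:B} and \eqref{eq:psi}, $|F_{f',h}-F_{f,h}|\le C(\tau_0+B_f^{\tau_0})$. Hence (b) holds with $\Lambda=\Lambda(d,p,K)$, whatever $R$ was fixed.

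Take this $\Lambda$, enlarged to cover (a), and let $R$ be the radius from Theorem~\ref{thm:track}. Conditionally on the data, with probability at least $1-3/N$, the generator $f_N$ is confined, lies in $\cF_R$ and satisfies $P_nL_{f_N}\le C/T$. The bound for the third class and the Lipschitz property of $L_f$ then give $PL_{f_N}\le C_R/T$. By \eqref{eq:excess} this is the claim, because $R$ depends only on $d,p,K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We may take $n$ large. The functions $\Phi_k$ are orthonormal, and their span contains the polynomials of degree at most $\alpha$. Their supports have diameter at most $C2^{-J}$ and bounded overlap, and $\|\Phi_k\|_{C^l}\le C2^{J(D/2+l)}$ for $l\le r$. These properties give $\int\widehat q=1$ and, by Taylor expansion, $\|\E\widehat q-q\|_{C^l}\le C2^{-J(\alpha-l)}$.

By Bernstein's inequality, with probability at least $1-1/n$ all coefficients of $\widehat q$ are within $C\sqrt{\log n/n}$ of their means. On this event $\Omega$,
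\[
\|\widehat q-q\|_{C^r}\le C2^{-J(\alpha-r)}+C2^{J(D/2+r)}\sqrt{\log n/n}\longrightarrow0,
\]
because $\alpha>r+p/2$. Hence, on $\Omega$, we have $\widehat q\ge1/(2K)$ and $Q\in\cP(K')$ for a constant $K'$.

Mark the quantities in \eqref{eq:compare} that belong to $Q$ by tildes. Since $\pi\le C\tilde\pi$, on $\Omega$ we have
\[
\cR(\widehat f)-\cR(f^*)\le C\int\en{\mu_{\widehat f,x}-\tilde\nu_x}^2\,\tilde\pi(x)\,dx+2\int\en{\tilde\nu_x-\nu_x}^2\,\pi(x)\,dx .
\]
Theorem~\ref{thm:main}(i), applied to the law $Q$ conditionally on the data, bounds the mean of the first term by $CN^{-1/3}=C/n$. For the second term, note that $\int\phi(y)\widehat q(x,y)\,dy$, which equals $\tilde M(x)$ on $\Omega$, is an average of $n$ independent Hilbert-valued terms. The $i$-th term has norm at most $C2^{Jd}\one\{|x-X_i|\le C2^{-J}\}$. The average thus has variance at most $C2^{Jd}/n$, and its bias for $M(x)$ is at most $C2^{-J\alpha}$. The same bounds hold for $\int\widehat q(x,y)\,dy$ as an estimator of $\pi(x)$. By \eqref{eq:compare} and $\pi\ge1/K$, the second term contributes at most $C(2^{Jd}/n+2^{-2J\alpha})$. The complement of $\Omega$ contributes at most $C/n$. This proves the upper bound.

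For the lower bound, split $\cX$ into cubes of side $b=1/\lceil n^{1/(2\alpha+d)}\rceil$ with lower corners $x_i$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and consider
\[
q_\omega(x,y)=1+ab^\alpha\cos(2\pi y_1)\sum_i\omega_i\,\psi\Big(\frac{x-x_i}b\Big),\qquad\omega_i\in\{0,1\}.
\]
For a small constant $a>0$, these laws belong to $\cP_\alpha(K)$ and have uniform covariates. Changing one $\omega_i$ alters $\nu_x$ only on the $i$-th cube, and the integrated squared $\en\cdot$-distance there is $ca^2b^{2\alpha+d}$. The Kullback--Leibler divergence between the two samples is at most $Cna^2b^{2\alpha+d}\le1$ for small $a$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} bounds the minimax risk below by $cb^{-d}b^{2\alpha+d}=cb^{2\alpha}$.
\end{proof}

\subsection{Performance without a conditional density}\label{sec:general}
The model of \citet{chen} allows atoms and other singular conditional laws. Annealed SGD remains consistent for these if the data are jittered. For $b>0$, add independent $N(0,b^2)$ noise to each coordinate of $(X,Y)$ and reflect the result back into $[0,1]$. Let $P^b$ be the law of the jittered pair.

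\begin{corollary}
There is a sequence $b_n\to0$, depending only on $d$ and $p$, with the following property. Let $P$ be any law on $\cX\times\cY$ under which $X$ has a density. Let $\widehat f$ result from one pass of annealed SGD over the $n$ observations jittered at scale $b_n$. Then $\E[\cR(\widehat f)-\cR(f^*)]\to0$.
\end{corollary}

\begin{proof}
The reflected Gaussian transition density is smooth and positive on a compact set. Hence $P^b\in\cP(K_b)$, where $K_b$ depends only on $b,d,p$. Choose $b_n\to0$ so slowly that the bound of Theorem~\ref{thm:main}(i) with $K=K_{b_n}$ tends to zero. Mark the quantities that belong to $P^b$ by a superscript $b$. All energy distances involved are bounded, so
\[
\cR(\widehat f)-\cR(f^*)\le2\int\en{\mu_{\widehat f,x}-\nu^b_x}^2\,\pi^b\,dx+C\int|\pi^b-\pi|\,dx+C\int\en{\nu_x^b-\nu_x}\,\pi\,dx .
\]
For $b=b_n$, the mean of the first term tends to zero. By \eqref{eq:compare}, it remains to show that $\pi^b\to\pi$ and $M^b\to M$ in $L^1(\cX)$ as $b\to0$. Let $S_b$ be the smoothing operator given by the jitter of $X$. It is a contraction on $L^1$ and converges strongly to the identity, also for Hilbert-valued functions. We have $\pi^b=S_b\pi$. Since $\phi$ is $\frac12$-H\"older, jittering $Y$ changes $\int\phi\,d\nu_x$ by at most $C\sqrt b$. Therefore $\|M^b-S_bM\|_{L^1}\le C\sqrt b$, and both limits follow.
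\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arbel et~al.(2019)]{arbel}
Arbel, M., Korba, A., Salim, A., and Gretton, A. (2019). Maximum mean discrepancy gradient flow. In \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Bach(2023)]{bach}
Bach, F. (2023). On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459.

\bibitem[Birman and Solomyak(1967)]{birman}
Birman, M.~Sh. and Solomyak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik}, 73:331--355.

\bibitem[Chai et~al.(2026)]{chai}
Chai, J., Fan, J., and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

\bibitem[Chen et~al.(2026)]{chen}
Chen, J., Guo, Z., and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

\bibitem[Chizat et~al.(2026)]{chizat}
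Chizat, L., Colombo, M., Colombo, R., and Fern\'andez-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

\bibitem[Chizat et~al.(2019)]{lazy}
Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. In \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Cohen et~al.(1993)]{cdv}
Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, 1:54--81.

\bibitem[Du et~al.(2019)]{du}
Du, S.~S., Zhai, X., P\'oczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. In \emph{International Conference on Learning Representations}.

\bibitem[Franceschi et~al.(2022)]{franceschi}
Franceschi, J.-Y., de~B\'ezenac, E., Ayed, I., Chen, M., Lamprier, S., and Gallinari, P. (2022). A neural tangent kernel perspective of GANs. In \emph{International Conference on Machine Learning}.

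\bibitem[Hess-Childs et~al.(2025)]{hess}
Hess-Childs, E., Rosenzweig, M., and Serfaty, S. (2025). A sharp commutator estimate for all Riesz modulated energies. Preprint.

\bibitem[Huang et~al.(2026)]{huang}
Huang, J., Xu, G., and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.

\bibitem[Jacot et~al.(2018)]{jacot}
Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Kang et~al.(2026)]{kang}
Kang, S.~S., Sharrock, L., Cheng, X., Briol, F.-X., and Chen, Z. (2026). A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.

\bibitem[Kunkel et~al.(2026)]{kunkel}
Kunkel, L., Trabs, M., and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

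\bibitem[Lei et~al.(2020)]{lei}
Lei, Q., Lee, J.~D., Dimakis, A.~G., and Daskalakis, C. (2020). SGD learns one-layer networks in WGANs. In \emph{International Conference on Machine Learning}.

\bibitem[Mehrjou et~al.(2017)]{mehrjou}
Mehrjou, A., Sch\"olkopf, B., and Saremi, S. (2017). Annealed generative adversarial networks. arXiv:1705.07505.

\bibitem[Moser(1965)]{moser}
Moser, J. (1965). On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294.

\bibitem[Mroueh and Nguyen(2021)]{mroueh}
Mroueh, Y. and Nguyen, T. (2021). On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Pic et~al.(2023)]{pic}
Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. \emph{International Journal of Forecasting}, 39:1564--1572.

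\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706.

\bibitem[Serfaty(2020)]{serfaty}
Serfaty, S. (2020). Mean field limit for Coulomb-type flows. \emph{Duke Mathematical Journal}, 169:2887--2935.

\bibitem[Shen and Meinshausen(2025)]{shen}
Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. \emph{Journal of the Royal Statistical Society, Series B}, 87:653--677.

\bibitem[S{\o}nderby et~al.(2017)]{sonderby}
S{\o}nderby, C.~K., Caballero, J., Theis, L., Shi, W., and Husz\'ar, F. (2017). Amortised MAP inference for image super-resolution. In \emph{International Conference on Learning Representations}.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: A class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143:1249--1272.

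\bibitem[Tao(2006)]{tao}
Tao, T. (2006). \emph{Nonlinear Dispersive Equations: Local and Global Analysis}. American Mathematical Society.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
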